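# Normalized Maximum Likelihood as a Bayes Mixture: a Convex-Geometric Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized maximum likelihood (NML) is the exact minimax predictor under log loss. Barron, Roos and Watanabe (2014) represented it as a Bayes mixture with signed weights, and raised the question of which models allow nonnegative weights. We answer this question for every model of finitely many categorical variables that contains the product distributions. This covers Markov random fields, Bayesian networks and their latent-variable versions. If the model only asserts that disjoint blocks of variables are independent, NML is a Bayes mixture at every sample size. For every other such model and all large sample sizes, NML differs from every mixture by a constant factor on some sequence, and is inadmissible. The classification follows from a theorem that assumes no smoothness: on a finite alphabet, NML can be uniformly approximated by mixtures only for a full exponential family whose marginal polytope is simple.

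## 1 Introduction

Prediction under log loss has two standard notions of optimality. NML minimizes the worst-case regret (Shtarkov, 1987) and is the basis of minimum description length inference (Rissanen, 1996; Grünwald, 2007). Bayes mixtures are the predictors whose expected loss cannot be improved under all sources at once. The two notions can be met simultaneously exactly when NML is a Bayes mixture.

Barron et al. (2014) showed that NML is a mixture under a linear independence condition, provided that the prior may depend on the sample size and take negative values. They raised the problem of determining which families admit a nonnegative prior. The usual Laplace approximation does not decide this problem, because it breaks down on samples near the boundary of the model.

We solve the problem for the standard models of multivariate categorical data. Interior samples force the model to be a full exponential family. Nearly constant samples then force a rescaled posterior to be invariant under geometric averaging, which is possible only at a simple vertex of the marginal polytope. This already excludes the binary graphical model $X_1-X_2-X_3$.

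**Contributions.**

- On a finite alphabet, uniform approximation of NML by mixtures requires a full exponential family with a simple marginal polytope. The priors may depend on the sample size and may put mass outside the model.
- Among models containing the product distributions, NML is Bayes at infinitely many sample sizes only for block independence models, where it is Bayes at all sample sizes.
- For all other models in this class and all large sample sizes, one Bayes mixture has strictly smaller expected loss than NML under every source in the model.

## 2 Related work

**Exact representations.** The closest work is Barron et al. (2014). Besides the signed representation, they give a three-element model that needs negative weights for one observation, and numerical evidence for nonnegative weights in the Bernoulli model. The easy direction of our classification uses the Laplace transform of the Landau distribution. The same identity underlies Letac's (2022) dual measures for the Poisson and multinomial families. Our contribution is the converse.

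**Asymptotic minimaxity.** Modified Jeffreys mixtures attain the minimax regret up to $o(1)$ for multinomials (Xie and Barron, 2000). For smooth non-exponential families, Takeuchi and Barron (2013) identify the mismatch between observed and expected information as an obstacle, and enlarge the model to overcome it. These guarantees bound the mixture from below by $(1-o(1))$ times NML. They are compatible with our results, which concern equality and two-sided approximation.

**Horizon-independent priors.** Hedayati and Bartlett (2012) and Bartlett et al. (2013) study when one prior is minimax at all sample sizes. The latter settle this for one-dimensional exponential families. We allow a new prior at each sample size.

**Convex geometry.** We adapt Vlasov's fixed-point argument that sets with unique nearest points are "suns". Kaibel and Wolff (2000) proved that simple 0/1-polytopes are products of simplices, and we prove the variant that we need. The fixed-point identity in Section 5 is a stability relation in the sense of Lévy.

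## 3 Bayes representations of NML

Proofs omitted from the main text are in Appendix A.

### 3.1 Preliminaries

Let $\mathcal X$ be a finite set, $\Delta$ the simplex of distributions on $\mathcal X$, and $\Delta^\circ$ the set of strictly positive ones. A *model* is a nonempty set $\mathcal P\subseteq\Delta^\circ$ that is closed in $\Delta^\circ$. Taking this closure does not change the maximized likelihood.

For nonnegative vectors $s,q$, write $|s|=\sum_x s_x$ and $q^s=\prod_x q_x^{s_x}$, with $0^0=1$. The Euclidean norm is $\|\cdot\|$. Set
$$h(s)=\sup_{p\in\mathcal P}\langle s,\log p\rangle .$$
This function is convex and positively homogeneous. If $x^n\in\mathcal X^n$ has count vector $s$, then
$$\mathrm{NML}_n(x^n)=e^{h(s)}/C_n ,$$
where $C_n$ is the normalizing constant.

**Definition 3.1 (Mixtures).** A *mixture* is a distribution $Q(x^n)=\int q^s\,W(dq)$, where $W$ is a probability measure on $\Delta$. It is a *Bayes mixture* if $W$ is carried by the closure $\overline{\mathcal P}$ in $\Delta$. We write
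$$\delta_n=\inf_{\text{mixtures }Q}\ \max_{x^n}\Big|\log\frac{Q(x^n)}{\mathrm{NML}_n(x^n)}\Big| .$$

**Definition 3.2 (Admissibility).** $\mathrm{NML}_n$ is *inadmissible* if some distribution $Q$ on $\mathcal X^n$ satisfies $\mathrm{KL}(p^{\otimes n}\|Q)\le \mathrm{KL}(p^{\otimes n}\|\mathrm{NML}_n)$ for all $p\in\mathcal P$, with at least one strict inequality.

The following fact is standard.

**Proposition 3.3.** *$\mathrm{NML}_n$ is admissible if and only if it is a Bayes mixture.*

*Proof.* Let $Q^*$ minimize $\mathrm{KL}(\cdot\|\mathrm{NML}_n)$ over the compact convex set of Bayes mixtures. The Pythagorean inequality (Csiszár, 1975) gives, for every $p\in\mathcal P$,
$$\mathrm{KL}(p^{\otimes n}\|\mathrm{NML}_n)\ge \mathrm{KL}(p^{\otimes n}\|Q^*)+\mathrm{KL}(Q^*\|\mathrm{NML}_n).$$
If NML is not Bayes, the last term is positive.

Conversely, suppose that NML is Bayes and that $Q$ satisfies the weak inequalities of Definition 3.2. They extend to $\overline{\mathcal P}$ by continuity. Integrating them against the prior gives $\mathrm{KL}(\mathrm{NML}_n\|Q)\le0$, so $Q=\mathrm{NML}_n$. ∎

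**Definition 3.4 (Independence model).** $\mathcal P$ is an *independence model* if, under some bijection $\mathcal X\cong\mathcal Y_1\times\dots\times\mathcal Y_m$, it is the set of all positive product distributions. The case $m=1$ is the saturated model $\Delta^\circ$.

**Proposition 3.5.** *For an independence model, $\mathrm{NML}_n$ is a Bayes mixture for every $n$.*

*Proof.* The maximized likelihood factors over the $\mathcal Y_j$, so it suffices to treat the saturated model. A Landau variable $\xi$ satisfies $\mathbb E e^{-t\xi}=t^t$ for $t\ge0$ (Samorodnitsky and Taqqu, 1994, Prop. 1.2.12). Let $(Z_x)_{x\in\mathcal X}$ be independent copies of $e^{-\xi}$. Then
$$e^{h(s)}=n^{-n}\prod_x s_x^{s_x}=n^{-n}\,\mathbb E\big[\,|Z|^n\,(Z/|Z|)^s\,\big],$$
which is proportional to a Bayes mixture. ∎

### 3.2 General statement

A *full exponential family* is a model of the form
$$\big\{p_\theta(x)\propto b_x e^{\langle\theta,T(x)\rangle}:\theta\in\mathbb R^d\big\},\qquad b_x>0 .$$
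We choose $T$ so that the *marginal polytope* $P=\operatorname{conv}T(\mathcal X)$ has dimension $d$. The polytope is *simple* if each vertex lies on exactly $d$ facets.

**Theorem 3.6.** *Let $\mathcal P$ be any model. If $\liminf_n\delta_n=0$, then $\mathcal P$ is a full exponential family and its marginal polytope is simple.*

**Theorem 3.7 (Classification).** *Suppose that $\mathcal X\subseteq\{0,1\}^r$ and that $\mathcal P$ contains every distribution $p(x)\propto e^{\langle\theta,x\rangle}$, $\theta\in\mathbb R^r$. The following are equivalent.*

- *(a) $\mathcal P$ is an independence model.*
- *(b) $\mathrm{NML}_n$ is a Bayes mixture for every $n$.*
- *(c) $\mathrm{NML}_n$ is admissible for infinitely many $n$.*
- *(d) $\liminf_n\delta_n=0$.*

*Remark 3.8.* For categorical variables in one-hot encoding, the hypothesis says that $\mathcal P$ contains the positive product distributions. The theorem also allows structural zeros, and outcome spaces such as matchings or spanning trees.

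Sections 4 and 5 prove Theorem 3.6. Its hypothesis provides, for $n$ in an infinite set, finite measures $W_n$ on $\Delta$ such that $L_n(s)=\int q^s\,W_n(dq)$ satisfies
$$\max_{s\in\mathbb N^{\mathcal X},\ |s|=n}|\log L_n(s)-h(s)|\longrightarrow0. \tag{1}$$
All limits in $n$ are taken along this set.

## 4 Interior samples and exponential families

Let $\mathcal V=\{y\in\mathbb R^{\mathcal X}:\sum_x y_x=0\}$, and let $\ell(q)$ be the orthogonal projection of $\log q$ onto $\mathcal V$. The map $\ell:\Delta^\circ\to\mathcal V$ is a bijection whose inverse, the softmax, is Lipschitz.

We first show that (1) supplies the regularity that we did not assume.

**Lemma 4.1.** *For each $\tau\in\Delta^\circ$, the function $\langle\tau,\log p\rangle$ has a unique maximizer $\hat p(\tau)$ in $\mathcal P$. The map $\hat p$ is continuous, and $\nabla h=\log\hat p$.*

By Gibbs' inequality, $\hat p(p)=p$ for $p\in\mathcal P$. For such $p$, define the convex function $G_p(y)=h(y)-\langle y,\log p\rangle$. It vanishes wherever $\hat p(y)=p$, and for $y\in\Delta^\circ$,
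$$0\le G_p(y)\le \mathrm{KL}(y\|p)\le\sum_x (y_x-p_x)^2/p_x. \tag{2}$$

**Lemma 4.2.**

- *(i) If $\hat p(p+u)=p$, then $\hat p(p+\lambda u)=p$ for all $\lambda\ge0$ with $p+\lambda u\in\Delta^\circ$.*
- *(ii) The map $\hat p$ is locally Lipschitz.*
- *(iii) $\log L_n(n\tau)-nh(\tau)\to0$, uniformly for $\tau$ in compact subsets of $\Delta^\circ$.*

Call $u=\tau-\hat p(\tau)$ a *residual*. The next lemma shows that a residual at one point is nearly a residual at nearby points.

**Lemma 4.3.** *Fix a compact set $K\subset\Delta^\circ$ and $R>0$. There is a sequence $\eta_n\to0$ with the following property. If $p,\ p+2u\in K$ and $\hat p(p+u)=p$, then for large $n$*
$$\|\hat p(p+u+z)-\hat p(p+z)\|\le\eta_n/\sqrt n\qquad\text{for all }z\in\mathcal V,\ \|z\|\le R/\sqrt n .$$

*Proof.* All estimates below are uniform in $p$, $u$ and $\|z\|\le(R+1)/\sqrt n$. Put
$$\nu(dq)=(q/p)^{np}\,W_n(dq),\qquad \alpha=(q/p)^{nu},\qquad\beta=(q/p)^{nz}.$$
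The measure $\nu$ is carried by $\Delta^\circ$, so negative exponents are allowed. By Lemma 4.2(iii), for $i,j\in\{0,1,2\}$,
$$\int\alpha^i\beta^j\,d\nu=\exp\big(nG_p(p+iu+jz)+o(1)\big).$$
Lemma 4.2(i) gives $\int(\alpha-1)^2d\nu\to0$. By (2), $\int\beta^2d\nu=O(1)$ and $\int\beta\,d\nu\ge1-o(1)$. Cauchy–Schwarz now yields $\int\alpha\beta\,d\nu\big/\int\beta\,d\nu\to1$. Hence
$$D(z)=G_p(p+u+z)-G_p(p+z)$$
satisfies $|D(z)|\le\varepsilon_n/n$ for some positive $\varepsilon_n\to0$.

The gradient of $D$ on $\mathcal V$ is $\ell(\hat p(p+u+z))-\ell(\hat p(p+z))$, which is uniformly Lipschitz by Lemma 4.2(ii). A step of length $\rho=\sqrt{\varepsilon_n/n}$ in the gradient direction shows that, for $\|z\|\le R/\sqrt n$,
$$\|\nabla D(z)\|\le \frac{2\varepsilon_n}{n\rho}+O(\rho)=O\big(\sqrt{\varepsilon_n/n}\big).$$
Applying the softmax completes the proof. ∎

Errors of size $o(1/\sqrt n)$ can be summed over $\sqrt n$ steps. This lets us carry a residual across the whole model.

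**Proposition 4.4.** *Under (1), $\mathcal P$ is a full exponential family.*

*Proof.* Let $\hat p(p+u)=p$ with $u\ne0$, and let $p'\in\mathcal P$. We claim that
$$\langle u,\log p'-\log p\rangle=0. \tag{3}$$
The curve $\gamma(t)=\hat p((1-t)p+tp')$, $t\in[0,1]$, is Lipschitz and joins $p$ to $p'$ within $\mathcal P$. By Lemma 4.2(i), we may shrink $u$ so that the closed $5\|u\|$-neighborhood $K$ of $\gamma$, taken in the affine hull of $\Delta$, lies in $\Delta^\circ$.

Let $N=\lceil\sqrt n\rceil$ and $\gamma_k=\gamma(k/N)$. Starting from $p_0=p$ and $u_0=u$, define
$$p_{k+1}=\hat p(\gamma_{k+1}+u_k),\qquad u_{k+1}=\gamma_{k+1}+u_k-p_{k+1}.$$
Then $\hat p(p_k+u_k)=p_k$ for every $k$. Apply Lemma 4.3 to $(p_k,u_k)$, with $z=\gamma_{k+1}-p_k$ and $R=\operatorname{Lip}(\gamma)+1$. Since $\hat p(\gamma_{k+1})=\gamma_{k+1}$, induction gives
$$\|p_k-\gamma_k\|\le\eta_n/\sqrt n,\qquad\|u_k-u\|\le k\eta_n/\sqrt n=o(1).$$
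For large $n$, these bounds keep $p_k$ and $p_k+2u_k$ in $K$, as the induction requires.

Let $g_k=\log p_{k+1}-\log p_k$, so that $\|g_k\|=O(1/\sqrt n)$. Optimality of $p_k$ at $p_k+u_k$, and of $p_{k+1}$ at $p_{k+1}+u_{k+1}$, gives
$$\langle u_k,g_k\rangle\le \mathrm{KL}(p_k\|p_{k+1}),\qquad\langle u_{k+1},g_k\rangle\ge-\mathrm{KL}(p_{k+1}\|p_k).$$
Both divergences are $O(1/n)$. Thus $\langle u,g_k\rangle=o(1/\sqrt n)$ uniformly in $k$. Summing over $k$ and letting $n\to\infty$ proves (3).

Let $\mathcal U\subseteq\mathcal V$ be the span of all residuals, and fix $b\in\mathcal P$. By (3), $\mathcal P$ is contained in the full exponential family
$$\mathcal E=\{q\in\Delta^\circ:\log q-\log b\perp\mathcal U\}.$$
For $q\in\mathcal E$ we have $\langle q-\hat p(q),\log q-\log\hat p(q)\rangle=0$. This forces $q=\hat p(q)\in\mathcal P$, so $\mathcal P=\mathcal E$. ∎

## 5 Boundary samples and simple polytopes

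### 5.1 The limit at a vertex

We may now take $\mathcal P$ to be a full exponential family with $d\ge1$. Fix a vertex of $P$ and translate it to the origin. Let $\mathcal C$ be the cone generated by $T(\mathcal X)$. We must show that $\mathcal C$ has $d$ facets.

Put $\mathcal X'=\{x:T(x)\ne0\}$, normalize $\sum_{x\notin\mathcal X'}b_x=1$, and fix $o\notin\mathcal X'$. For $x\in\mathcal X'$, write $\mu_x(\theta)=b_xe^{\langle\theta,T(x)\rangle}$. The polyhedron
$$\mathcal R=\{w\in\mathbb R^d:\langle w,T(x)\rangle\ge1\text{ for all }x\in\mathcal X'\}$$
is nonempty and contains no line. Each vertex $w$ of $\mathcal R$ defines a *cell* $A=\{x:\langle w,T(x)\rangle=1\}$, and $T(A)$ spans $\mathbb R^d$. For $s\in[0,\infty)^A$, define the maximized Poisson likelihood
$$F(s)=\sup_\theta\prod_{x\in A}\mu_x(\theta)^{s_x}e^{-\mu_x(\theta)}.$$
We have $F(0)=1$ and $0<F(s)\le\prod_x(s_x/e)^{s_x}$. Replacing $\theta$ by $\theta+w\log\lambda$ gives
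$$F(\lambda s)=\lambda^{\lambda|s|}F(s)^\lambda\qquad(\lambda>0). \tag{4}$$

Draw $q$ from the probability measure proportional to $q_o^n\,W_n(dq)$, which is the posterior after $n$ copies of $o$. Set
$$M^{(n)}_x=n\,b_o\,q_x/q_o\qquad(x\in\mathcal X').$$

**Lemma 5.1.** *Along a subsequence, $M^{(n)}$ converges in law to a nonnegative vector $M$ with finite moments. Let $k\in\mathbb N^{\mathcal X'}$.*

- *(i) If $k$ is supported on a cell, then $\mathbb EM^k=F(k)$, with $F$ defined by that cell.*
- *(ii) If $k$ is supported on no cell, then $\mathbb EM^k=0$.*

### 5.2 Geometric averaging

Counts give access only to integer moments. We obtain fractional moments by averaging two independent copies of $M$ in log space.

**Lemma 5.2.** *Restrict $M$ to a cell $A$, and let $M'$ be an independent copy. Then, with coordinatewise operations,*
$$M\overset{d}{=}2\sqrt{MM'} .$$
*Consequently $\mathbb EM^s=F(s)$ for every $s\in[0,\infty)^A$ with dyadic rational entries, and $M_x>0$ almost surely for all $x\in A$.*

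*Proof.* For $k\in\mathbb N^A$, equation (4) gives
$$\mathbb E\big(2\sqrt{MM'}\big)^{2k}=4^{|k|}F(k)^2=F(2k)=\mathbb EM^{2k}.$$
Multiply the coordinates of both vectors by independent uniform signs. All mixed moments of the two signed vectors then agree. Since $\mathbb EM_x^j\le(j/e)^j\le j!$, their moment generating functions are finite near the origin, so their laws agree. Taking absolute values proves the identity.

It follows that $\mathbb EM^{2s}=4^{|s|}(\mathbb EM^s)^2$ for all real $s\ge0$. By (4), $F$ satisfies the same recursion, so equality extends from integer to dyadic vectors. Finally, take $s=2^{-j}\mathbf 1_A$ and let $j\to\infty$. Then $F(s)\to1$, while $\mathbb EM^s\to\Pr(M_x>0\text{ for all }x\in A)$. ∎

**Lemma 5.3.** *There is only one cell $A$, and $T(A)$ generates $\mathcal C$.*

*Proof.* Let $k$ be the indicator of the union of all cells. Lemma 5.2 gives $\mathbb EM^k>0$. By Lemma 5.1(ii), one cell $A$, with vertex $w$, contains all the others. Any vertex of $\mathcal R$ agrees with $w$ on a spanning set and therefore equals $w$.

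Hence $\mathcal R$ is the sum of $w$ and its recession cone, which is the dual cone of $\mathcal C$. If a linear functional $a$ is nonnegative on $T(A)$, then $w+\varepsilon a\in\mathcal R$ for small $\varepsilon>0$, so $a$ is nonnegative on $\mathcal C$. The cone generated by $T(A)$ thus has the same dual as $\mathcal C$. ∎

Write $\Phi=\log F$. Invariance under geometric averaging fixes the sign of its third differences.

**Lemma 5.4.** *For dyadic $s,s',z\in[0,\infty)^A$,*
$$J:=\Phi(s+s'+z)-\Phi(s+s')-\Phi(s+z)-\Phi(s'+z)+\Phi(s)+\Phi(s')+\Phi(z)\le0 .$$

*Proof.* Let $\lambda\to0$ through powers of two. By (4) and Lemma 5.2,
$$\mathbb EM^{\lambda s}=1+|s|\lambda\log\lambda+\lambda\Phi(s)+o(\lambda).$$
When the product below is expanded, the constant terms and the $\lambda\log\lambda$ terms cancel, leaving
$$\mathbb E\big[(1-M^{\lambda s})(1-M^{\lambda s'})(1-M^{\lambda z})\big]=-\lambda J+o(\lambda).$$
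The product is negative only if some factor is negative. If the first factor is negative, its magnitude is at most $\lambda M^s$, because $v^\lambda\le1+\lambda v$. The other two factors tend to zero almost surely and are bounded in absolute value by $1+M^{s'}$ and $1+M^z$. The same holds with the factors permuted. By dominated convergence, the negative part of the product has expectation $o(\lambda)$. Therefore $J\le0$. ∎

**Proposition 5.5.** *Under (1), the marginal polytope is simple.*

*Proof.* Suppose that, for some $x\in A$, the point $T(x)$ lies outside two distinct facets $H,H'$ of $\mathcal C$. Let $s$ and $s'$ be the indicators of $\{y\in A:T(y)\in H\}$ and $\{y\in A:T(y)\in H'\}$. Let $z=\varepsilon e_x$, where $e_x$ is a coordinate vector and $\varepsilon>0$ is dyadic.

Moving $\theta$ along the outer normal of $H$ fixes the $\mu_y$ with $T(y)\in H$ and sends the others to zero. Hence
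$$\Phi(s)=\sup_\theta\sum_{y\in A:\,T(y)\in H}(\log\mu_y-\mu_y).$$
Since $\varepsilon\log\mu_x-\mu_x\le\varepsilon\log\varepsilon$, this and the same argument for $H'$ give
$$\Phi(s+z)-\Phi(s)\le\varepsilon\log\varepsilon,\qquad\Phi(s'+z)-\Phi(s')\le\varepsilon\log\varepsilon .$$

The vector $t=\sum_y(s_y+s'_y)T(y)$ is interior to $\mathcal C$. Indeed, a facet containing $t$ would contain every nonzero summand, and by Lemma 5.3 it would contain both $H$ and $H'$. The concave function $\langle\theta,t\rangle-\sum_{y\in A}\mu_y(\theta)$ therefore tends to $-\infty$ along every ray, and has a maximizer $\theta^*$. Evaluating at $\theta^*$ gives
$$\Phi(s+s'+z)-\Phi(s+s')\ge\varepsilon\log\mu_x(\theta^*).$$
Finally, $\Phi(z)=\varepsilon\log\varepsilon+\varepsilon\Phi(e_x)$ by (4). Together these estimates give $J\ge\varepsilon\log(1/\varepsilon)-O(\varepsilon)$, which contradicts Lemma 5.4 for small $\varepsilon$.

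For each facet $H$, choose $x_H\in A$ with $T(x_H)\notin H$. We have shown that $T(x_H)$ lies on every other facet. Evaluating the facet normals at these points gives a nonsingular diagonal matrix, so the normals are linearly independent. Thus $\mathcal C$ has at most $d$ facets, and being pointed it has exactly $d$. ∎

Propositions 4.4 and 5.5 prove Theorem 3.6.

## 6 Graphical and latent-variable models

Binary features leave only one kind of simple polytope.

**Lemma 6.1.** *Let $P$ be a simple polytope. Suppose that any two vertices are separated by an affine function that takes only the values $0$ and $1$ on the vertices. Then $P$ is affinely equivalent to a product of simplices.*

*Proof of Theorem 3.7.* Proposition 3.5 gives (a) ⇒ (b), and Proposition 3.3 gives (b) ⇒ (c) ⇒ (d).

Assume (d). By Theorem 3.6, $\mathcal P$ is a full exponential family with a simple polytope $P$. It contains the uniform distribution, so we may take $b$ constant. Log-ratios of members of $\mathcal P$ are affine functions of $T(x)$, and hence so is each coordinate of $x$. The Hamming distance to any fixed outcome is then affine in $T$ as well. It follows that $T$ maps $\mathcal X$ bijectively onto the vertices of $P$.

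By Lemma 6.1, $P$ is a product of simplices. On the vertices of such a product, the affine functions are exactly the sums of functions of the individual factors. This gives (a). ∎

**Corollary 6.2.** *Let $\mathcal P$ be a model for categorical variables $X_1,\dots,X_r$, each with at least two values, that contains all positive product distributions. Exactly one of the following holds.*

1. *There is a partition of the variables such that $\mathcal P$ consists of all positive distributions making the blocks independent. NML is then Bayes for every $n$.*
2. *There is $c>0$ such that, for all large $n$, $\delta_n\ge c$ and $\mathrm{NML}_n$ is inadmissible.*

*Proof.* We only need to identify the factors in Theorem 3.7(a) with blocks of variables. The indicator of $\{X_i=v\}$ is a sum of functions of the factors. It takes exactly two values, so it depends on only one factor. For different $v$ these events are disjoint, so they depend on the same factor. Thus each variable is a function of one factor. The variables jointly determine the outcome, so each factor is in bijection with the values of its block. ∎

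*Remark 6.3.* For a Markov random field, case 1 holds exactly when the graph is a disjoint union of cliques. For a Bayesian network, the same condition applies to the skeleton. If the model allows every pair of observed variables to be dependent, as in latent class models and restricted Boltzmann machines, case 1 holds only when the model is saturated.

*Remark 6.4.* In case 2, NML can be improved even under misspecification. Projecting onto all mixtures in the proof of Proposition 3.3 gives one predictor with strictly smaller expected loss under every i.i.d. source.

*Remark 6.5.* Outside the hypothesis of Theorem 3.7 there are further positive examples. Take $T(x)=x$ on $\{-1,0,1\}$ and $b=(1,a,1)$ with $0<a<2$. The Legendre transform $\varphi$ of $\log(a+2\cosh\theta)$ satisfies
$$\varphi''(t)=\frac1{1-t^2}\Big(1+\frac{a/2}{\sqrt{1-(1-a^2/4)t^2}}\Big),\qquad|t|<1 .$$
For $\beta,\kappa>0$, the function $(1-\beta t^2)^{-\kappa}$ is the moment generating function of a difference of gamma variables. Hence $\varphi''$ is the Laplace transform of a finite measure. Kolmogorov's formula for infinitely divisible laws then provides a variable $S$ with $\mathbb Ee^{tS}=e^{n(\varphi(t)-\varphi(0))}$ on $[-1,1]$. Weighting the law of $\theta=S/n$ by $(a+2\cosh\theta)^n$ gives a prior for $\mathrm{NML}_n$.

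## 7 Conclusion and Future Work

For models of categorical data that contain the product distributions, exact minimax regret and admissibility are compatible at large sample sizes only under block independence. Interior samples exclude models that are not full exponential families. Boundary samples exclude the remaining cases, including every decomposable graphical model with two overlapping maximal cliques.

For arbitrary finite-alphabet models, we obtain necessary conditions only. Theorem 3.6 reduces the question to exponential families with simple polytopes, and Remark 6.5 shows that this class contains other positive cases. Its classification remains open, as does the size of the improvement over NML in expected loss.

## A Proofs

### A.1 Interior samples

**Proof of Lemma 4.1.** Fix $b\in\mathcal P$. Any $p$ with $\langle\tau,\log p\rangle\ge\langle\tau,\log b\rangle$ satisfies $\tau_x\log p_x\ge\langle\tau,\log b\rangle$ for all $x$. Locally in $\tau$, the supremum defining $h$ can therefore be restricted to a compact subset of $\mathcal P$, and it is attained.

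Let $K\subset\mathcal V$ be the convex hull of the images of the maximizers under $\ell$, and let $\sigma$ be its support function. By Danskin's theorem, $\sigma(y)$ is the directional derivative of $h$ at $\tau$ in the direction $y\in\mathcal V$. We show that $K$ is a point.

Let $\mathcal Z=\mathcal V\cap\mathbb Z^{\mathcal X}$, a lattice spanning $\mathcal V$. Choose count vectors $s_n$ with $|s_n|=n$ and $s_n-n\tau$ bounded. Pass to a subsequence on which $s_n-n\tau\to\zeta$. Let $\nu_n$ be the image under $\ell$ of $e^{-nh(\tau)}q^{s_n}W_n(dq)$. By (1), for each $z\in\mathcal Z$,
$$\int e^{\langle z,v\rangle}\nu_n(dv)=e^{-nh(\tau)}L_n(s_n+z)\longrightarrow e^{\sigma(\zeta+z)}.$$
These bounds make the $\nu_n$ tight and each exponential uniformly integrable. A further subsequence thus converges to a measure with these exponential moments. Multiplying it by $e^{-\langle\zeta,v\rangle}$ gives a measure $\nu$, finite by Hölder's inequality, such that
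$$\int e^{\langle y,v\rangle-\sigma(y)}\,\nu(dv)=1\qquad\text{for all }y\in\zeta+\mathcal Z. \tag{5}$$

Given $w\in\mathcal V$, choose $y_j\in\zeta+\mathcal Z$ with $y_j-jw$ bounded. As $j\to\infty$, the integrand in (5) diverges wherever $\langle w,v\rangle>\sigma(w)$. By Fatou's lemma this set is null. Using countably many $w$ shows that $\nu$ is carried by $K$.

If $w$ exposes a single point $v_0$ of $K$, the integrand is at most $1$ on $K$ and tends to zero away from $v_0$. Hence $\nu(\{v_0\})\ge1$, and $K$ has finitely many exposed points. Exposed points are dense among extreme points (Rockafellar, 1970, Thm. 18.6), so $K$ is a polytope and each vertex has mass at least $1$.

For any $y$ in (5), a vertex attaining $\sigma(y)$ contributes at least $1$, and any other vertex would contribute a positive amount. Thus $K$ is a point and the maximizer is unique. Danskin's theorem gives $\nabla h=\log\hat p$, which is continuous because $h$ is convex and differentiable. ∎

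**Proof of Lemma 4.2.** (i) For $\lambda\in[0,1]$, the claim holds because $p$ maximizes both $\langle p,\log\cdot\rangle$ and $\langle p+u,\log\cdot\rangle$.

To extend the segment, suppose that $\hat p(\tau)=p$. Choose $\eta>0$ so that the closed ball of radius $2\eta$ around $\tau$, in the affine hull of $\Delta$, lies in $\Delta^\circ$. The continuous map $y\mapsto\tau+\eta(\tau-\hat p(y))$ sends this ball into itself, so Brouwer's theorem gives a fixed point $y$. Then $\tau$ lies between $y$ and $\hat p(y)$, and the case $\lambda\le1$ gives $\hat p(y)=\hat p(\tau)=p$. Hence $y=\tau+\eta(\tau-p)$ also has maximizer $p$. By continuity, the extension continues as long as the ray remains in $\Delta^\circ$.

(ii) Let $\tau$ range over a compact set, and put $p=\hat p(\tau)$. The value of $\eta$ above can be chosen uniformly, and $G_p(y)=0$. Convexity and (2) give, for small $z\in\mathcal V$,
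$$0\le G_p(\tau+z)\le\frac{\eta}{1+\eta}\,G_p\Big(p+\frac{1+\eta}{\eta}z\Big)\le c\|z\|^2, \tag{6}$$
with $c$ uniform in $\tau$. The gradient of $G_p$ along $\mathcal V$ at $\tau+z$ is $g=\ell(\hat p(\tau+z))-\ell(p)$. If $g\ne0$, convexity and (6) give
$$\|z\|\,\|g\|\le G_p\big(\tau+z+\|z\|\,g/\|g\|\big)\le4c\|z\|^2 .$$
Thus $\ell\circ\hat p$ is locally Lipschitz, and so is $\hat p$.

(iii) On bounded subsets of $\mathcal V$, consider the convex function
$$\psi_n(y)=\log L_n(n\tau+y)-\langle n\tau+y,\log\hat p(\tau)\rangle .$$
By (1) and (6), $\psi_n(y)=o(1)$ uniformly over bounded $y$ for which $n\tau+y$ is integral. Every vector with sum $n$ is a convex combination of integer vectors with sum $n$, obtained by rounding each coordinate up or down. Hence $\psi_n\le o(1)$ on every fixed ball.

For the lower bound, choose $y_0$ with $n\tau+y_0$ integral and $\|y_0\|\le\sqrt{|\mathcal X|}$. Then $\psi_n(0)\ge2\psi_n(y_0)-\psi_n(2y_0)\ge-o(1)$. All these bounds are uniform over compact sets of $\tau$. ∎

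### A.2 Boundary samples

**Proof of Lemma 5.1.** Write $\mu=(\mu_x(\theta))_{x\in\mathcal X'}$. For $n>|k|$, the count vector $s=(n-|k|)e_o+k$ satisfies
$$e^{h(s)}=b_o^{\,n-|k|}\sup_\theta\frac{\mu^k}{(1+|\mu|)^n}.$$
In particular $e^{h(ne_o)}=b_o^n$. By (1),
$$\mathbb E\big(M^{(n)}\big)^k=(nb_o)^{|k|}\frac{L_n(s)}{L_n(ne_o)}=(1+o(1))F_n(k),\qquad F_n(k):=\sup_\theta\frac{(n\mu)^k}{(1+|\mu|)^n}.$$
For each fixed $j\ge0$, the quantity $\sup_{y\ge0}y^j(1+y/n)^{-n}$ stays bounded as $n\to\infty$. Thus every moment of $M^{(n)}$ stays bounded, and a subsequence converges in law together with all its moments. It remains to compute $\lim F_n(k)$.

(i) Let $k$ be supported on the cell $A$ with vertex $w$. Replacing $\theta$ by $\theta-w\log n$ turns $n\mu_x$ into $n^{1-\langle w,T(x)\rangle}\mu_x$. This equals $\mu_x$ on $A$ and tends to zero elsewhere. Fixing $\theta$ gives $\liminf F_n(k)\ge F(k)$.

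For the upper bound, make the same substitution and drop the coordinates outside $A$ from the denominator. The functions $v^k(1+|v|/n)^{-n}$ decrease to $v^ke^{-|v|}$ and vanish at infinity for $n>|k|$. By Dini's theorem they converge uniformly on $[0,\infty)^A$. Hence $\limsup F_n(k)\le F(k)$.

(ii) The minimum of $\sum_xk_x\langle w,T(x)\rangle$ over $\mathcal R$ is attained at a vertex. Since no cell supports $k$, it equals $|k|+\kappa$ for some $\kappa>0$. Let $\beta=\min_xb_x$. If $|\mu|<\beta$, then $-\theta/\log(\beta/|\mu|)\in\mathcal R$, and so
$$\mu^k\le b^k(|\mu|/\beta)^{|k|+\kappa}.$$
If $|\mu|\ge\beta$, then $\mu^k\le\beta^{-\kappa}|\mu|^{|k|+\kappa}$. Setting $y=n|\mu|$, we obtain for a constant $c$
$$F_n(k)\le c\,n^{-\kappa}\sup_{y\ge0}y^{|k|+\kappa}(1+y/n)^{-n}\longrightarrow0 .\qquad∎$$

### A.3 Products of simplices

**Proof of Lemma 6.1.** Let $d=\dim P$. At a vertex $v$ with neighbors $y_1,\dots,y_d$, the $d$ facets through $v$ are defined by affine functions $a_i\ge0$ with $a_i(v)=0$ and $a_i(y_j)=\mathbf 1\{i=j\}$. Any affine $g$ with $g(v)=0$ equals $\sum_jg(y_j)a_j$. Choose $g$ to be 0/1-valued on the vertices, with $g(v)=0$ and $g(y_i)=1$. Then $a_i\le g\le1$ on $P$, so $a_i$ is maximal at $y_i$.

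For each facet $H$, normalize its defining function $a_H$ to have maximum $1$ on $P$. We have shown that every edge leaving $H$ ends at a vertex where $a_H=1$. Any vertex outside $H$ is joined to $H$ by an edge path along which $a_H$ decreases. The last vertex of that path outside $H$ has value $1$, and hence so does the first. Thus every $a_H$ is 0/1-valued on the vertices.

Use $a_1,\dots,a_d$ as coordinates. Then $v=0$, $y_i=e_i$, and all vertices lie in $\{0,1\}^d$. The vertex $e_i$ lies on exactly one facet that misses $0$. Its defining function equals $1$ at $0$ and is $0$ or $1$ at each $e_j$. It therefore has the form $1-\sum_{j\in B_i}a_j$, with $i\in B_i$. If $j\in B_i$, this facet contains $e_j$, so $B_j=B_i$. The sets $B_i$ thus partition the coordinates, and $P$ is contained in the product of simplices
$$P'=\Big\{a\ge0:\ \sum_{j\in B_i}a_j\le1\text{ for all }i\Big\}.$$

Every facet hyperplane of $P'$ defines a facet of $P$. Every vertex of $P$ is a 0/1 point of $P'$, and hence a vertex of $P'$. By simplicity, the two polytopes have the same $d$ facets through such a vertex, and so the same edge directions there. Their edges end at 0/1 points, so the neighbors also agree. Since the graph of $P'$ is connected, $P=P'$. ∎
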